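\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\C{\mathbb C}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\DeclareMathOperator{\Mon}{\mathcal{M}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\re}{Re}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[A lower bound for the proximal point method]
{A lower bound for the proximal point method
in every Hadamard space which is not a tree}
\author{Claude}
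\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst residual of the proximal point method over all
monotone vector fields with everywhere defined resolvents in one fixed
Hadamard space. For unit step sizes, with the initial point and a zero
point in a given ball, the worst residual after $n$ steps is $O(1/n)$
if the space is an $\R$-tree. We prove that in every other Hadamard
space it is at least $cn^{-3/4}$ on some ball. The lower bound has a
version for arbitrary step sizes and for the Mann-type variant. For
unit step sizes it is optimal: we construct compact spaces which are
not trees and have worst residual $O(n^{-3/4}\log^3 n)$, and we show
that the general lower bound cannot be raised by any factor tending to
infinity.
\end{abstract}
\maketitle

\section{Introduction}

Convex minimization problems, saddle point problems, and variational
inequalities all lead to the inclusion
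\begin{equation}\label{eq:zero}
 0\in Au,
\end{equation}
where $A$ is a maximal monotone operator in a real Hilbert space. The
proximal point method of Martinet~\cite{Ma} and Rockafellar~\cite{Ro}
approximates a solution by the sequence
\begin{equation}\label{eq:PPA}
 x_{n+1}=J_{\lambda_n}x_n\quad(n=1,2,\dots),
\end{equation}
where $\lambda_n>0$ and $J_\lambda=(I+\lambda A)^{-1}$. The vector
$(x_n-x_{n+1})/\lambda_n$ belongs to $Ax_{n+1}$, and its norm $e_n$ is
called the residual. If $p$ solves~\eqref{eq:zero} and $\lambda_n=1$
for all $n$, then the following are known.
\begin{enumerate}
 \item[(i)] $e_n\leq\norm{x_1-p}/\sqrt n$
 (Br\'ezis and Lions~\cite{BL});
 \item[(ii)] $e_n\leq\norm{x_1-p}/n$ if $A$ is the subdifferential of a
 convex function (G\"uler~\cite{Gu});
 \item[(iii)] in dimension at least two, the largest possible value of
 $e_n^2/\norm{x_1-p}^2$ is $(1-1/n)^{n-1}/n$ for $n\geq2$, and it is
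 attained by a generator of plane rotations (Gu and Yang~\cite{GY}).
\end{enumerate}

Ba\v{c}\'ak~\cite{Ba1} carried the method over to convex functions in
Hadamard spaces. Ariza-Ruiz, Leu\c{s}tean, and
L\'opez-Acedo~\cite{ALL} obtained a bound of order $n^{-1/2}$ for
firmly nonexpansive mappings in these spaces. Chaipunya, Kohsaka, and
Kumam~\cite{CKK} defined monotone vector fields by means of tangent
spaces, and Chaipunya and Kohsaka~\cite{CK} recently proved convergence
theorems for~\eqref{eq:PPA} and for its Mann-type and Halpern-type
variants in that setting. The proof of~\cite[Theorem~5.1]{CK} also
yields the estimate~(i).

By~(iii), this estimate cannot be improved in the class of all Hadamard
spaces. However, the example behind~(iii) is Euclidean. A given
Hadamard space need not have any flat piece, any rotation, or any
smooth structure, and its monotone vector fields might all behave as
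in~(ii). To make this question precise, let $B$ be a nonempty bounded
subset of an Hadamard space. We denote by $E_n(B)$ the supremum of
$e_n$, for unit step sizes, over all initial points in $B$ and all
monotone vector fields which have everywhere defined resolvents and a
zero point in $B$.

In this paper we determine how far~(i) can be improved by the choice of
the space. We prove the following.
\begin{enumerate}
 \item[(a)] Every Hadamard space which is not an $\R$-tree has a ball
 $B$ and a constant $c>0$ such that $E_n(B)\geq cn^{-3/4}$ for all $n$.
 Theorem~\ref{thm:lower} gives the corresponding bound for arbitrary
 step sizes and for the Mann-type variant.
 \item[(b)] In a complete $\R$-tree, $E_n(B)=O(1/n)$ for every $B$
 (Theorem~\ref{thm:tree}). Thus no Hadamard space has a worst-case
 exponent strictly between $3/4$ and $1$.
 \item[(c)] There is a compact Hadamard space $X$, not an $\R$-tree,
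 such that $E_n(X)=O(n^{-3/4}\log^3n)$. Moreover, (a) becomes false if
 $n^{-3/4}$ is multiplied by any sequence tending to infinity
 (Theorem~\ref{thm:example}).
\end{enumerate}
As in~(iii), the vector field in~(a) depends on $n$. We do not assume
that the space is locally compact or finite dimensional, or that its
geodesics can be extended. We know of no earlier lower bound of order
larger than $1/n$ which applies to every such space.

The proof of~(a) has two parts. In Section~\ref{sec:squares} we find,
at every small scale $r$, a quadrilateral which is a square up to a
relative error $O(r^2)$. Almost Euclidean configurations in spaces of
dimension at least two are known, without a rate, from the work of
Kleiner~\cite{Kl}; we obtain the rate from ruled triangles, which go
back to Alexandrov~\cite{Al}. In Section~\ref{sec:fields} we transfer
the rotation in~(iii) to such a square through a convex subset of
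$X\times\R^2$. The construction is modeled on the composition $L^*SL$
of a monotone operator $S$ with a linear mapping $L$. It gives an
exactly monotone vector field although the square is only
approximately flat.

\section{Preliminaries}

We write $\N$ for the set of positive integers, and
$\ip{\,\cdot\,}{\,\cdot\,}$ and $\abs{\,\cdot\,}$ for the inner product
and the norm of $\R^2$. The rotation of $\beta\in\R^2$ through $\pi/2$
is denoted by $\beta^\perp$.

Let $(X,\rho)$ be an Hadamard space, that is, a complete $\CAT(0)$
space. We denote by $\gamma_{x,y}$ the geodesic from $x$ to $y$, by
$[x,y]$ its image, and by $(1-t)x\oplus ty$ its point at distance
$t\rho(x,y)$ from $x$. The Alexandrov angle at $p$ is denoted by
$\angle_p(x,y)$. The space is an $\R$-tree if and only if each side of
each geodesic triangle lies in the union of the other two sides. In
that case all geodesic triangles are tripods.

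We use the definitions of~\cite{CK}. The tangent space $T_pX$ consists
of the symbols $\alpha\gamma_{p,x}$ with $\alpha\geq0$ and $x\in X$.
Two symbols $\alpha\gamma_{p,x}$ and $\alpha'\gamma_{p,y}$ are
identified if $\alpha\rho(p,x)=\alpha'\rho(p,y)$ and either this number
or $\angle_p(x,y)$ is zero. The zero element is denoted by $0_p$, and
\[
 g_p(\alpha\gamma_{p,x},\alpha'\gamma_{p,y})
 =\alpha\alpha'\rho(p,x)\rho(p,y)\cos\angle_p(x,y).
\]
A vector field $A$ assigns a possibly empty set $Ax\subset T_xX$ to
each $x\in X$. It is monotone if
\[
 g_x(x^*,\gamma_{x,y})+g_y(y^*,\gamma_{y,x})\leq0
\]
whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the surjectivity
condition if, for all $x\in X$ and $\lambda>0$, some $z\in X$ satisfies
$\lambda^{-1}\gamma_{z,x}\in Az$. We denote by $\Mon(X)$ the set of
monotone vector fields satisfying this condition. For $A\in\Mon(X)$ the
point $z$ is unique and is denoted by $J_\lambda x$. We put
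$\Zer(A)=\{p\in X:0_p\in Ap\}$. The residual of a sequence $\{x_n\}$
with step sizes $\{\lambda_n\}$ is
\[
 e_n=\frac1{\lambda_n}\rho(J_{\lambda_n}x_n,x_n).
\]

The next three lemmas collect the known facts which we need.

\begin{lemma}[\cite{Ba2,BH}]\label{lem:CAT}
Let $X$ be an Hadamard space. Then the following hold.
\begin{enumerate}
 \item[(i)] Alexandrov angles satisfy the triangle inequality and do
 not exceed the comparison angles. In particular, for $p,x,y\in X$,
 \[
  \rho(p,x)^2+\rho(p,y)^2-\rho(x,y)^2
  \leq2g_p(\gamma_{p,x},\gamma_{p,y}).
 \]
 \item[(ii)] The right derivative of
 $t\mapsto\rho((1-t)p\oplus ty,x)^2/2$ at $0$ is
 $-g_p(\gamma_{p,x},\gamma_{p,y})$.
 \item[(iii)] For $x,y,z,w\in X$,
 \[
  \rho(x,z)^2+\rho(y,w)^2
  \leq\rho(x,y)^2+\rho(y,z)^2+\rho(z,w)^2+\rho(w,x)^2.
 \]
 \item[(iv)] If $S\subset X$ is nonempty, closed, and convex, then
 $\rho(\,\cdot\,,S)$ is convex, the metric projection $P_S$ is
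 nonexpansive, and $\rho(x,y)^2\geq\rho(x,P_Sx)^2+\rho(P_Sx,y)^2$ for
 $x\in X$ and $y\in S$.
 \item[(v)] A decreasing sequence of nonempty bounded closed convex
 sets has a common point.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Lemmas~4.1 and~4.2]{CK}}]\label{lem:PPA}
Let $X$ be an Hadamard space, $A\in\Mon(X)$, and $p\in\Zer(A)$. Then
each $J_\lambda$ is nonexpansive. If $\{x_n\}$
satisfies~\eqref{eq:PPA}, then $\{e_n\}$ is nonincreasing and
\begin{equation}\label{eq:Fejer}
 \rho(x_{n+1},p)^2+\rho(x_{n+1},x_n)^2\leq\rho(x_n,p)^2.
\end{equation}
\end{lemma}

In this situation the monotonicity of $A$, applied at $x_{n+1}$ and
$p$, also gives
\begin{equation}\label{eq:obtuse}
 g_{x_{n+1}}(\gamma_{x_{n+1},x_n},\gamma_{x_{n+1},p})\leq0.
\end{equation}

\begin{lemma}[\cite{BC}]\label{lem:VI}
Let $m\colon\R^2\to(-\infty,\infty]$ be a proper lower semicontinuous
convex function with bounded domain and let $\omega>0$. Then
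$\beta\mapsto\partial m(\beta)+\omega\beta^\perp$ is a maximal monotone
operator with bounded domain, and hence it has a zero point.
\end{lemma}

\section{Almost flat squares}\label{sec:squares}

In this section, we show that an Hadamard space which is not an
$\R$-tree contains almost flat squares of all small sizes.

For $x,y,z\in X$, let $\area(x,y,z)$ be the area of a comparison
triangle in $\R^2$. The defect of the triangle is
\[
 \dfc(x,y,z)=\pi-\angle_x(y,z)-\angle_y(z,x)-\angle_z(x,y)
\]
if the three points are distinct, and is $0$ otherwise. It belongs to
$[0,\pi]$. We shall use the classical inequality
\begin{equation}\label{eq:cut}
 \dfc(x,y,w)+\dfc(x,w,z)\leq\dfc(x,y,z)\quad(w\in[y,z]).
\end{equation}
If the four points are distinct, it follows from
$\angle_w(x,y)+\angle_w(x,z)\geq\pi$ and
$\angle_x(y,w)+\angle_x(w,z)\geq\angle_x(y,z)$. Otherwise, either
$w\in\{y,z\}$ and equality holds, or all the points lie on $[y,z]$ and
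all the defects vanish. We refer to the replacement of $(x,y,z)$ by
$(x,y,w)$ and $(x,w,z)$ as a cut.

\begin{lemma}\label{lem:triangle}
Let $X$ be an Hadamard space which is not an $\R$-tree. Then there
exist $o\in X$ and $L,c,C>0$ with the following property. For each
$N\in\N$, the closed ball with center $o$ and radius $L$ contains a
triangle $(x,y,z)$ whose sides have length at most $2L/N$ and which
satisfies
\[
 \area(x,y,z)\geq cN^{-2}\quad\text{and}\quad\dfc(x,y,z)\leq CN^{-2}.
\]
\end{lemma}

\begin{proof}
Choose $o,a,b\in X$ such that $[a,b]\not\subset[o,a]\cup[o,b]$, and let
$L$ be the largest side length of this triangle. The functions
\[
 f_1=\rho(\,\cdot\,,[o,a]\cup[o,b])\quad\text{and}\quad
 f_2=\rho(\,\cdot\,,a)
\]
are $1$-Lipschitz. For a triangle $\Delta$, let $I(\Delta)$ be the
absolute value of the integral of $f_1\,df_2$ around its boundary. Then
$I_0=I(o,a,b)$ is the integral of $f_1$ over $[a,b]$ with respect to
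length, and hence $I_0>0$. A cut does not decrease the sum of the
values of $I$, since the two integrals over the new side cancel.

We also have $I(\Delta)\leq\area\Delta$. Indeed, by the $\CAT(0)$
inequality, $f_1$ and $f_2$ define $1$-Lipschitz functions on the
boundary of the comparison triangle. They extend to $1$-Lipschitz
functions on $\R^2$. The Jacobian of this pair has absolute value at
most $1$ almost everywhere, and Stokes' formula gives the claim.

For $0\leq i,j\leq N$, set
\[
 b_i=\Bigl(1-\frac iN\Bigr)a\oplus\frac iNb
 \quad\text{and}\quad
 x_{i,j}=\Bigl(1-\frac jN\Bigr)o\oplus\frac jNb_i.
\]
Points which are adjacent in this grid have distance at most $L/N$. We
first cut $(o,a,b)$ into the triangles $(o,b_i,b_{i+1})$. For
$j=N,\dots,2$, two further cuts divide $(o,x_{i,j},x_{i+1,j})$ into
\[
 (x_{i,j},x_{i+1,j},x_{i+1,j-1}),\quad
 (x_{i,j-1},x_{i,j},x_{i+1,j-1}),\quad
 (o,x_{i,j-1},x_{i+1,j-1}).
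\]
We end with at most $2N^2$ triangles whose sides have length at most
$2L/N$. Their areas add up to at least $I_0$, and by~\eqref{eq:cut}
their defects add up to at most $\pi$.

The triangles of area less than $I_0/(4N^2)$ have total area at most
$I_0/2$, and no triangle has area larger than $2L^2/N^2$. Hence at
least $I_0N^2/(4L^2)$ triangles have area at least $I_0/(4N^2)$. One of
them has defect at most $4\pi L^2/(I_0N^2)$.
\end{proof}

Let $r,\varepsilon>0$. We say that distinct points $v_1,v_2,v_3,v_4$,
indexed modulo $4$, form an $(r,\varepsilon)$-square if
\[
 2r(1-\varepsilon)\leq\rho(v_j,v_{j+1})\leq2r
 \quad\text{and}\quad
 \angle_{v_j}(v_{j-1},v_{j+1})\geq\frac\pi2-\varepsilon
\]
for all $j$.

\begin{lemma}\label{lem:square}
Let $X$ be an Hadamard space which is not an $\R$-tree. Then there
exist a ball $B_0$ and $K\geq1$ such that, for each $t\in(0,1]$, the
ball $B_0$ contains an $(r,Kr^2)$-square with $t/K\leq r\leq t$.
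\end{lemma}

\begin{proof}
Take the triangle $(x,y,z)$ of Lemma~\ref{lem:triangle} with
$N=\lceil L/t\rceil$. All constants below are independent of $N$. The
sides of the comparison triangle $(\bar x,\bar y,\bar z)$ are
comparable to $1/N$, and its angles are at least some $\theta_0>0$. We
may suppose that $[\bar y,\bar z]$ is a longest side. Then the angles
at $\bar y$ and $\bar z$ belong to $[\theta_0,(\pi-\theta_0)/2]$.

Inscribe a square $\bar v_1\bar v_2\bar v_3\bar v_4$ in this triangle,
with $\bar y,\bar v_1,\bar v_2,\bar z$ in this order on one side,
$\bar v_3\in[\bar z,\bar x]$, and $\bar v_4\in[\bar x,\bar y]$. Let
$2r$ be its side length. The mutual distances of these seven points are
all comparable to $1/N$, and $r\leq L/N\leq t$. Let $v_j$ be the point
of the triangle $(x,y,z)$ corresponding to $\bar v_j$.

Each angle of $(x,y,z)$ is smaller than its comparison angle by at most
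$CN^{-2}$. Any two of the seven points, say $v$ and $v'$, lie on sides
with a common vertex. The $\CAT(0)$ inequality and
Lemma~\ref{lem:CAT}(i) at that vertex give
\[
 \abs{\bar v-\bar v'}^2-O(N^{-4})\leq\rho(v,v')^2
 \leq\abs{\bar v-\bar v'}^2.
\]
Thus the distances in $X$ agree with those in the plane up to a
relative error $O(N^{-2})$. If three of the seven plane points form an
angle bounded away from $0$ and $\pi$, it follows that the
corresponding Alexandrov angle exceeds it by at most $O(N^{-2})$.
Writing $\theta$ for the angle at $\bar y$, we obtain
\begin{align*}
 \angle_{v_1}(v_4,v_2)
 &\geq\pi-\angle_{v_1}(y,v_4)\geq\frac\pi2-O(N^{-2}),\\
 \angle_{v_4}(v_1,v_3)
 &\geq\pi-\angle_{v_4}(y,v_1)-\angle_{v_4}(v_3,x)
 \geq\pi-\Bigl(\frac\pi2-\theta\Bigr)-\theta-O(N^{-2}).
\end{align*}
The angles at $v_2$ and $v_3$ are treated symmetrically. Since $r$,
$1/N$, and $t$ are comparable, the lemma follows.
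\end{proof}

\section{Monotone vector fields associated with squares}
\label{sec:fields}

In this section, we construct a monotone vector field which turns
around an almost flat square.

Let $v_1,\dots,v_4$ be a $(1,\varepsilon)$-square in an Hadamard space
$X$ and put $S_j=[v_j,v_{j+1}]$. Let $q_1,\dots,q_4$ be the vertices of
$Q=[-1,1]^2$ in cyclic order, and let $\ell_j(\beta)$ be the distance
from $\beta\in Q$ to $[q_j,q_{j+1}]$. The functions $\ell_j$ are affine
on $Q$ and satisfy
\[
 \ell_{j-1}(\beta)+\ell_{j+1}(\beta)=2\quad\text{and}\quad
 \ell_{j-1}(\beta)^2+\ell_j(\beta)^2=\abs{\beta-q_j}^2.
\]
We define
\[
 \Gamma=\{(x,\beta)\in X\times Q:
 \rho(x,S_j)\leq\ell_j(\beta)\text{ for all }j\}.
\]
This set is closed and convex by Lemma~\ref{lem:CAT}(iv), and it
contains each $(v_j,q_j)$. Hence it has a nonempty fiber over every
point of $Q$. If $(x,\beta)\in\Gamma$, then $\rho(x,v_j)\leq4$ for
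all $j$.

The next lemma shows that $\beta$ serves as a coordinate of $x$. It is
essential that the error is linear in $\varepsilon$.

\begin{lemma}\label{lem:coord}
If $(x,\beta)\in\Gamma$, then
$\bigl|\rho(x,v_j)^2-\abs{\beta-q_j}^2\bigr|\leq40\varepsilon$ for
all $j$.
\end{lemma}

\begin{proof}
Write $\ell_j=\ell_j(\beta)$, $p_j=P_{S_j}x$, and
$h_j=\rho(x,p_j)\leq\ell_j$. If $y\in S_{j-1}$ and $y'\in S_j$, then
Lemma~\ref{lem:CAT}(i) implies that
\begin{equation}\label{eq:corner}
 \rho(y,y')^2\geq\rho(y,v_j)^2+\rho(y',v_j)^2
 -2\varepsilon\rho(y,v_j)\rho(y',v_j).
\end{equation}
We apply Lemma~\ref{lem:CAT}(iii) to $x,p_{j-1},v_j,p_j$ and
use~\eqref{eq:corner} for $p_{j-1}$ and $p_j$. This gives
\[
 \rho(x,v_j)^2\leq h_{j-1}^2+h_j^2+8\varepsilon
 \leq\abs{\beta-q_j}^2+8\varepsilon.
\]

For the opposite inequality, take $y=p_{j-1}$ and $y'=P_{S_j}y$. Since
$\rho(y,v_j)^2\geq\rho(y,y')^2+\rho(y',v_j)^2$, it follows
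from~\eqref{eq:corner} that $\rho(y',v_j)\leq2\varepsilon$. As
$P_{S_j}$ is nonexpansive, we obtain the first of the inequalities
\[
 \rho(p_j,v_j)\leq h_{j-1}+2\varepsilon\quad\text{and}\quad
 \rho(p_j,v_{j+1})\leq h_{j+1}+2\varepsilon,
\]
and the second follows by symmetry. The two left-hand sides add up to
at least $2-2\varepsilon$. Hence
\[
 \rho(p_j,v_j)\geq2-\ell_{j+1}-4\varepsilon=\ell_{j-1}-4\varepsilon
 \quad\text{and}\quad h_{j-1}\geq\ell_{j-1}-6\varepsilon
\]
for all $j$. Since $0\leq\ell_j\leq2$, we conclude that
\[
 \rho(x,v_j)^2\geq h_j^2+\rho(p_j,v_j)^2
 \geq\ell_j^2+\ell_{j-1}^2-40\varepsilon.\qedhere
\]
\end{proof}

Let $\omega>0$. For $z\in X$, we define $A_\omega z$ to be the set of
all $z^*\in T_zX$ for which there exists $\beta$ such that
$(z,\beta)\in\Gamma$ and
\begin{equation}\label{eq:defA}
 g_z(z^*,\gamma_{z,y})\leq\omega\langle\beta^\perp,\eta\rangle
 \quad\text{for all }(y,\eta)\in\Gamma.
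\end{equation}

\begin{lemma}\label{lem:field}
The vector field $A_\omega$ belongs to $\Mon(X)$, and the midpoint $p$
of $[v_1,v_3]$ belongs to $\Zer(A_\omega)$.
\end{lemma}

\begin{proof}
The monotonicity follows from
$\langle\beta^\perp,\eta\rangle+\langle\eta^\perp,\beta\rangle=0$.
Since $\Gamma$ is convex, we have $(p,0)\in\Gamma$ and hence
$0_p\in A_\omega p$.

Let $x\in X$ and $\lambda>0$. For $\beta\in Q$, put
\[
 m(\beta)=\min\Bigl\{\frac1{2\lambda}\rho(z,x)^2:
 (z,\beta)\in\Gamma\Bigr\},
\]
and put $m=\infty$ outside $Q$. The minimum exists because the fibers
of $\Gamma$ are nonempty, closed, and convex. The function $m$ is
convex because $\Gamma$ and $\rho(\,\cdot\,,x)^2$ are convex. Suppose
that $\beta_k\to\beta$ and $m(\beta_k)\leq a<\infty$ for all $k$. Then
the bounded closed convex sets
\[
 \bigl\{z\in X:\rho(z,x)^2\leq2\lambda a,\
 \rho(z,S_j)\leq\ell_j(\beta)+1/i\text{ for all }j\bigr\}
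 \quad(i\in\N)
\]
are nonempty. By Lemma~\ref{lem:CAT}(v) they have a common point, so
that $m(\beta)\leq a$. Thus $m$ is lower semicontinuous.

Lemma~\ref{lem:VI} gives $\beta\in Q$ with
$-\omega\beta^\perp\in\partial m(\beta)$. Let $z$ attain $m(\beta)$.
Then $(z,\beta)$ minimizes the function
\[
 (y,\eta)\mapsto\frac1{2\lambda}\rho(y,x)^2
 +\omega\langle\beta^\perp,\eta\rangle
\]
on $\Gamma$. We differentiate it along the geodesic from $(z,\beta)$ to
$(y,\eta)\in\Gamma$. By Lemma~\ref{lem:CAT}(ii) and
$\langle\beta^\perp,\beta\rangle=0$, we obtain
\[
 -\frac1\lambda g_z(\gamma_{z,x},\gamma_{z,y})
 +\omega\langle\beta^\perp,\eta\rangle\geq0.
\]
Therefore $\lambda^{-1}\gamma_{z,x}\in A_\omega z$.
\end{proof}

\section{The proximal point method and its Mann-type variant}

In this section, we prove the lower bound for the iteration
\begin{equation}\label{eq:Mann}
 x_{k+1}=\alpha_kx_k\oplus(1-\alpha_k)J_{\lambda_k}x_k
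 \quad(k=1,2,\dots)
\end{equation}
of~\cite[Theorem~6.1]{CK}, where $\alpha_k\in[0,1)$ and $\lambda_k>0$.
The choice $\alpha_k=0$ gives~\eqref{eq:PPA}. We put
\[
 \sigma_n=\sum_{k=1}^{n-1}(1-\alpha_k)\lambda_k+\lambda_n
 \quad\text{and}\quad
 \tau_n=\sum_{k=1}^{n-1}(1-\alpha_k)\lambda_k^2+\lambda_n^2.
\]

\begin{lemma}\label{lem:orbit}
Let $n\in\N$ and let $v_1,\dots,v_4$ be an $(r,\varepsilon)$-square in
an Hadamard space $X$, where
\[
 \varepsilon\leq10^{-4}\min\{1,\sqrt{\tau_n}/\sigma_n\}.
\]
Let $x_1$ and $p$ be the midpoints of $[v_1,v_2]$ and $[v_1,v_3]$,
respectively. Then $\rho(x_1,p)\leq r$, and there exists $A\in\Mon(X)$
with $p\in\Zer(A)$ such that the sequence~\eqref{eq:Mann} satisfies
\[
 e_n\geq\frac r{3200\sqrt{\tau_n}}.
\]
\end{lemma}

\begin{proof}
We have $\rho(x_1,p)\leq\rho(v_2,v_3)/2\leq r$. Dividing the metric by
$r$ changes neither $\Mon(X)$ nor the resolvents, so we may suppose
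that $r=1$. Since $e_n$ does not depend on $\alpha_n$, we may also
suppose that $\alpha_n=0$. Let $\omega=1/(200\sqrt{\tau_n})$ and
$A=A_\omega$.

Put $z_k=J_{\lambda_k}x_k$ and $d_k=\rho(z_k,x_k)$. Let $\beta_k$ be a
point of $Q$ associated with
$\lambda_k^{-1}\gamma_{z_k,x_k}\in Az_k$ by~\eqref{eq:defA}. Let
$\xi_1=(q_1+q_2)/2$ and $\xi_{k+1}=\alpha_k\xi_k+(1-\alpha_k)\beta_k$.
By convexity, $(x_k,\xi_k)\in\Gamma$ for all $k$. It follows from
Lemma~\ref{lem:CAT}(i) and~\eqref{eq:defA} that
\begin{equation}\label{eq:step}
 \rho(z_k,y)^2+d_k^2-\rho(x_k,y)^2
 \leq2\lambda_k\omega\langle\beta_k^\perp,\eta\rangle
 \quad\text{for all }(y,\eta)\in\Gamma.
\end{equation}

We define
\[
 \zeta(x)=-\frac18\sum_{j=1}^4\rho(x,v_j)^2q_j
 \quad\text{and}\quad
 U(x)=\frac14\sum_{j=1}^4\rho(x,v_j)^2-2.
\]
Since $\sum_jq_j=0$ and $\sum_j\ip{\beta}{q_j}q_j=4\beta$,
Lemma~\ref{lem:coord} implies that
\begin{equation}\label{eq:zeta}
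 \abs{\zeta(x)-\beta}\leq40\varepsilon\quad\text{and}\quad
 \bigl|U(x)-\abs\beta^2\bigr|\leq40\varepsilon
 \quad\text{for }(x,\beta)\in\Gamma.
\end{equation}
On the projection of $\Gamma$ to $X$ we have $\rho(x,v_j)\leq4$, and
hence $\zeta$ is $6$-Lipschitz there. Taking $(y,\eta)=(x_k,\xi_k)$
in~\eqref{eq:step}, we get
\[
 d_k^2\leq\lambda_k\omega\langle\beta_k^\perp,\xi_k-\beta_k\rangle
 \leq\sqrt2\,\lambda_k\omega(6d_k+80\varepsilon).
\]
Thus $d_k\leq\max\{\varepsilon,122\lambda_k\omega\}$, and consequently
\begin{equation}\label{eq:close}
 \abs{\beta_k-\zeta(x_k)}\leq40\varepsilon+6d_k
 \leq46\varepsilon+732\lambda_k\omega.
\end{equation}

We next show that the function $\Phi=\abs\zeta-U/\sqrt2$ cannot
decrease much along $\{x_k\}$. Put $\mu_k=(1-\alpha_k)\lambda_k$.
By~\eqref{eq:step} and the convexity of $\rho(\,\cdot\,,v_j)^2$,
\begin{equation}\label{eq:vertex}
 \rho(x_{k+1},v_j)^2\leq\rho(x_k,v_j)^2
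 +2\mu_k\omega\langle\beta_k^\perp,q_j\rangle.
\end{equation}
Fix $k$, choose a unit vector $\nu$ with
$\zeta(x_k)=\abs{\zeta(x_k)}\nu$, and put
$c_j=(\sqrt2+\ip\nu{q_j})/8$. Then $c_j\geq0$, $\sum_jc_jq_j=\nu/2$,
and
\[
 \Phi(x)\geq\ip\nu{\zeta(x)}-\frac{U(x)}{\sqrt2}
 =\sqrt2-\sum_{j=1}^4c_j\rho(x,v_j)^2,
\]
with equality at $x=x_k$. We multiply~\eqref{eq:vertex} by $c_j$ and
sum over $j$. Using $\langle\zeta(x_k)^\perp,\nu\rangle=0$
and~\eqref{eq:close}, we obtain
\[
 \Phi(x_k)-\Phi(x_{k+1})
 \leq\mu_k\omega\langle\beta_k^\perp,\nu\rangle
 \leq\mu_k\omega(46\varepsilon+732\lambda_k\omega).
\]

Since $\abs{\xi_1}=1$ and $x_{n+1}=z_n$, it follows
from~\eqref{eq:zeta} that
\[
 \Phi(x_1)\geq1-\frac1{\sqrt2}-80\varepsilon\quad\text{and}\quad
 \Phi(x_{n+1})\leq\abs{\beta_n}+80\varepsilon.
\]
Summation over $k=1,\dots,n$ therefore gives
\[
 \abs{\beta_n}\geq1-\frac1{\sqrt2}-160\varepsilon
 -46\omega\varepsilon\sigma_n-732\omega^2\tau_n\geq\frac14.
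\]
Finally, choose $j$ with
$\langle\beta_n^\perp,q_j\rangle\leq-\abs{\beta_n}$.
By~\eqref{eq:defA},
\[
 -4e_n\leq g_{z_n}(\lambda_n^{-1}\gamma_{z_n,x_n},\gamma_{z_n,v_j})
 \leq-\frac\omega4.
\]
Hence $e_n\geq\omega/16$, as required.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:lower}
Let $X$ be an Hadamard space which is not an $\R$-tree. Then there
exist a ball $B$ in $X$ and $c>0$ with the following property. For all
$n\in\N$, $R\in(0,1]$, and all sequences $\{\alpha_k\}$ in $[0,1)$ and
$\{\lambda_k\}$ in $(0,\infty)$, there exist $A\in\Mon(X)$,
$p\in\Zer(A)\cap B$, and $x_1\in B$ such that $\rho(x_1,p)\leq R$ and
the sequence~\eqref{eq:Mann} satisfies
\[
 e_n\geq c\min\bigl\{R\,\tau_n^{-1/2},\
 \sigma_n^{-1/2}\tau_n^{-1/4}\bigr\}.
\]
In particular, $E_n(B)\geq cn^{-3/4}$ for all $n\in\N$.
\end{theorem}

\begin{proof}
Let $B=B_0$ and $K$ be as in Lemma~\ref{lem:square}, and put
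\[
 t=10^{-2}K^{-1/2}\min\bigl\{R,\ \tau_n^{1/4}\sigma_n^{-1/2}\bigr\}.
\]
The ball $B$ contains an $(r,Kr^2)$-square with $t/K\leq r\leq t$. We
have $r\leq R$ and $Kr^2\leq10^{-4}\min\{1,\sqrt{\tau_n}/\sigma_n\}$.
Since $B$ is convex, Lemma~\ref{lem:orbit} gives the first assertion.
For the second, take $R=1$, $\alpha_k=0$, and $\lambda_k=1$, so that
$\sigma_n=\tau_n=n$.
\end{proof}

The following elementary result shows that trees must be excluded.

\begin{theorem}\label{thm:tree}
Let $X$ be a complete $\R$-tree, $A\in\Mon(X)$, and $p\in\Zer(A)$. Then
the sequence~\eqref{eq:PPA} satisfies
$e_n\leq\rho(x_1,p)/\sum_{k=1}^n\lambda_k$ for all $n\in\N$.
\end{theorem}

\begin{proof}
If $x_{k+1}\notin[x_k,p]$, then the geodesics from $x_{k+1}$ to $x_k$
and to $p$ share a nontrivial initial segment. This
contradicts~\eqref{eq:obtuse}. Hence
$\lambda_ke_k=\rho(x_k,p)-\rho(x_{k+1},p)$. Summing over $k$ and using
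$e_n\leq e_k$ for $k\leq n$, we obtain the result.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:tree} yield the following
characterization.

\begin{corollary}
For an Hadamard space $X$, the following are equivalent.
\begin{enumerate}
 \item[(i)] $X$ is an $\R$-tree;
 \item[(ii)] $E_n(B)=O(1/n)$ for every ball $B$;
 \item[(iii)] $\liminf_nn^{3/4}E_n(B)=0$ for every ball $B$.
\end{enumerate}
\end{corollary}

\begin{remark}
No such lower bound holds for the Halpern-type variant in~\cite{CK}.
With a constant step size and suitable anchoring coefficients, its
residual is $O(1/n)$ in every Hadamard space; see~\cite{CL}.
\end{remark}

\section{Optimality of the lower bound}

In this section, we show that the order $n^{-3/4}$ in
Theorem~\ref{thm:lower} cannot be improved. The example is a surface
whose curvature oscillates at every point and every scale. An orbit
which circles a zero point at distance $r$ must then lose a fraction
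nearly $r^2$ of its distance or of its speed every few turns.

Let $a_0,a_1,\dots$ be nonnegative numbers with $\sum_ja_j\leq1$ and
let
\[
 u(t)=\frac{t^2}2+\sum_{j=0}^\infty a_j4^{-j}\cos(2^jt).
\]
Then $u$ is of class $C^2$, $u\geq-1$, and $0\leq u''\leq2$. Let
$(M,\rho)$ be the plane $\C$ with the length element
$e^{u(\re z)}\abs{dz}$. If $u$ is replaced by a partial sum $u_N$, we
obtain a smooth complete plane of curvature $-e^{-2u_N}u_N''\leq0$,
which is an Hadamard space. Since $u_N\to u$ uniformly, the distances
converge. Hence the complete space $M$ is also an Hadamard space;
see~\cite[Theorem~II.3.9]{BH}. Its metric tensor is of class $C^2$.
Thus its geodesics solve the geodesic equation, its Alexandrov angles
are the Riemannian ones, and $\rho(p,\,\cdot\,)$ is of class $C^1$
outside $p$, with gradient tangent to the geodesics from $p$.

Throughout this section, the constants in $O(\,\cdot\,)$ are absolute.
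In particular, they do not depend on $\{a_j\}$.

\begin{lemma}\label{lem:loss}
There exist absolute constants $r_*\in(0,1/2]$ and $C_0\geq1$ with the
following property. Let $X$ be a closed ball in $M$ with center $0$ and
radius at most $r_*/2$. Let $A\in\Mon(X)$, $p\in\Zer(A)$,
$x_{k+1}=J_1x_k$, and $r_k=\rho(x_k,p)$. Suppose that $e_n>0$, put
$r=r_n$ and $m=\lceil20r_n/e_n\rceil$, and define $\delta$ by
\begin{equation}\label{eq:delta}
 r_{n+m}e_{n+m}=(1-\delta)r_ne_n.
\end{equation}
If $\delta\leq r^2$, then
\[
 a_j4^{-j}\leq C_0\Bigl(\delta+r^3+\frac{8^{-j}}r\Bigr)
 \quad(j=0,1,\dots).
\]
\end{lemma}

\begin{proof}
We take $r_*$ small whenever necessary; note that $r\leq r_*$. Put
$\eta=\delta+r^3$, $s=e_n/r$, $d=\rho/r$, and $R=d(p,\,\cdot\,)$. We
measure lengths by $d$ and renumber $x_n,\dots,x_{n+m}$ as
$x_0,\dots,x_m$.

By Lemma~\ref{lem:PPA} and~\eqref{eq:delta}, we have $s\leq1$,
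$20\leq ms\leq21$, and
\[
 (1-\delta)s\leq d(x_k,x_{k+1})\leq s\quad(0\leq k<m).
\]
By~\eqref{eq:obtuse} and the convexity of $R$, this function decreases
along the geodesic polygon $x_0x_1\dots x_m$. Thus the polygon lies in
the annulus $\Omega=\{1-\delta\leq R\leq1\}$. Moreover,
\eqref{eq:Fejer} gives $m(1-\delta)^2s^2\leq2\delta$, and hence
$s\leq\delta$.

\smallskip
We first introduce coordinates. Put $b=u'(\re p)$,
$\kappa=re^{-u(\re p)}$, and
\[
 f(t)=u(\re p+\kappa t)-u(\re p)-b\kappa t.
\]
Then $\kappa$ is comparable to $r$, $f(0)=f'(0)=0$, and $f''=O(r^2)$ on
$\R$. Define a coordinate $w$, with $\abs w\leq3$, by
$z=p+b^{-1}\log(1+b\kappa w)$, or by $z=p+\kappa w$ if $b=0$. The
length element of $d$ becomes $e^h\abs{dw}$, where
$h=f(\re(z-p)/\kappa)$. Since $(z-p)/\kappa=w+O(r)$, we have
\[
 h=f(\re w)+O(r^3)\quad\text{and}\quad\nabla h=O(r^2).
\]
The convex ball $\{R\leq2\}$ lies in this chart. Its geodesics have
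Euclidean curvature at most $\abs{\nabla h}=O(r^2)$, so their tangents
make angles $O(r^2)$ with their chords. Consequently, in this ball,
\begin{equation}\label{eq:dist}
 d(w,w')=\abs{w-w'}\Bigl(1+\int_0^1
 f\bigl(\re((1-y)w+yw')\bigr)\,dy\Bigr)+O(r^3).
\end{equation}

Let $\theta=\arg w$, continued along the polygon from an initial value
in $[0,2\pi)$. It stays in a fixed bounded interval. Put
\[
 G(\theta)=\int_0^1f(y\cos\theta)\,dy,\quad
 V(\theta)=\int_0^\theta\bigl(f(\cos t)-G(t)\bigr)\,dt,\quad
 \psi=\theta+V(\theta).
\]
Taking $w'=0$ in~\eqref{eq:dist}, we find that
\begin{equation}\label{eq:radius}
 \abs w=1-G(\theta)+O(\eta)\quad\text{on }\Omega.
\end{equation}
Hence the gradient of $\psi$ has length
$(1+V'(\theta))e^{-h}/\abs w=1+O(\eta)$ on $\Omega$. It makes an angle
$\pi/2+O(r^2)$ with the gradient of $R$, which has length $1$. Along a
curve of unit speed in $\Omega$ we therefore have
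$\abs{\psi'}=1+O(\eta+\abs{R'})$.

Write $P_k=(\psi_k,R_k)$ for the value of $(\psi,R)$ at $x_k$. We
obtain
\begin{equation}\label{eq:advance}
 \abs{\psi_{k+1}-\psi_k}=s(1+O(\eta))+O(R_k-R_{k+1}).
\end{equation}
Indeed, this follows by integration if $\psi'$ does not vanish on
$[x_k,x_{k+1}]$. If it vanishes, then this short segment is almost
radial, so that $R_k-R_{k+1}\geq s/2$ and~\eqref{eq:advance} is
trivial.

\smallskip
We next show that the polygon runs essentially in one direction. On a
disc of radius $O(r^2)$ which meets $\Omega$, the differential of
$w\mapsto(\psi,R)$ is a constant orthogonal matrix up to $O(r^2)$. For
$k<l$, let $\nu_{k,l}$ be the unit vector in the direction of
$P_l-P_k$; it exists because $R_l<R_k$. Put $\nu_k=\nu_{k-1,k}$. The
monotonicity of $A$ at $x_k$ and $x_l$ reads
\[
 d(x_k,x_{k-1})\cos\angle_{x_k}(x_{k-1},x_l)
 +d(x_l,x_{l-1})\cos\angle_{x_l}(x_{l-1},x_k)\leq0.
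\]
It follows that
\begin{equation}\label{eq:mono}
 \ip{\nu_l-\nu_k}{\nu_{k,l}}\leq O(r^2)
 \quad\text{if }1\leq k<l\leq m\text{ and }\abs{P_l-P_k}\leq13r^2.
\end{equation}
The case $l=k+1$ shows that $\abs{\nu_{k+1}-\nu_k}=O(r)$.

Call $k$ a turning index if $1\leq k<m$ and
$(\psi_{k+1}-\psi_k)(\psi_k-\psi_{k-1})\leq0$. For such $k$ the first
coordinate of $\nu_k$ is $O(r)$. We claim that
\begin{equation}\label{eq:cone}
 \abs{\psi_l-\psi_k}\leq10(R_k-R_l)\quad(k\leq l\leq m).
\end{equation}
Otherwise, let $l$ be the first index at which~\eqref{eq:cone} fails.
By symmetry we may suppose that $\psi_l>\psi_k$. Then
$\psi_l-\psi_{l-1}>10(R_{l-1}-R_l)$ and
$\abs{P_l-P_k}\leq11\delta+2s\leq13r^2$. Both $\nu_l$ and $\nu_{k,l}$
make an angle less than $1/10$ with $(1,0)$. Hence
\[
 \ip{\nu_l}{\nu_{k,l}}\geq\frac9{10}\quad\text{and}\quad
 \ip{\nu_k}{\nu_{k,l}}\leq\frac1{10}+O(r),
\]
which contradicts~\eqref{eq:mono}.

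The turning indices divide $\{\psi_k\}$ into monotone pieces.
By~\eqref{eq:cone}, the pieces after the first one have total variation
at most $10\delta$. Summing~\eqref{eq:advance}, we obtain
$\psi_k=t_k+O(\eta)$, where $t_k=\psi_0\pm ks$ with a fixed sign. Since
$\theta=\psi-V(\psi)+O(r^4)$, it follows from~\eqref{eq:radius} that
\begin{equation}\label{eq:circle}
 w(x_k)=c(t_k)+O(\eta),\quad\text{where }
 c(t)=(1-G(t))e^{\ii(t-V(t))}.
\end{equation}

\smallskip
We now compare chords of the curve $c$. Let $t\in[\pi/6,\pi/3]$. For
$\varphi$ in a fixed bounded interval, expansion of~\eqref{eq:dist}
gives
\[
 d\bigl(c(\varphi+t),c(\varphi-t)\bigr)=2\sin t+F(\varphi,t)+O(r^3),
\]
where
\begin{align*}
 F(\varphi,t)
 &=2\sin t\int_0^1
 f\bigl((1-y)\cos(\varphi+t)+y\cos(\varphi-t)\bigr)\,dy\\
 &\quad-\sin t\,\bigl(G(\varphi+t)+G(\varphi-t)\bigr)
 -\cos t\,\bigl(V(\varphi+t)-V(\varphi-t)\bigr).
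\end{align*}
The function $F$ is $2\pi$-periodic in $\varphi$.

The numbers $t_k$ run through an interval of length at least $20$ with
spacing $s\leq\delta$. Given $\varphi$ and $\varphi'$, we can add
multiples of $2\pi$ to them so that $\varphi\pm t$ and $\varphi'\pm t$
lie in this interval, at distance at least $1$ from its ends, and
$\varphi'$ is reached no earlier than $\varphi$. There are then indices
$k,l$ and an integer $q\geq0$ such that $t_k,t_l,t_{k+q},t_{l+q}$ are
within $2s$ of $\varphi+t$, $\varphi-t$, $\varphi'+t$, $\varphi'-t$,
respectively. Since $J_1$ is nonexpansive,
$d(x_{k+q},x_{l+q})\leq d(x_k,x_l)$. By~\eqref{eq:circle}, we get
$F(\varphi',t)\leq F(\varphi,t)+O(\eta)$. As $\varphi$ and $\varphi'$
are arbitrary, $F(0,t)-F(\pi/2,t)=O(\eta)$. A direct computation gives
\begin{align*}
 F(0,t)&=2\sin t\,\bigl(f(\cos t)-G(t)\bigr)-2\cos t\,V(t),\\
 F(\pi/2,t)&=-\cos t\,\bigl(V(\pi/2+t)-V(\pi/2-t)\bigr),
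\end{align*}
and hence
\begin{equation}\label{eq:gain}
 f(\cos t)=G(t)+\cot t\,
 \Bigl(V(t)-\frac{V(\pi/2+t)-V(\pi/2-t)}2\Bigr)+O(\eta).
\end{equation}

The main term on the right of~\eqref{eq:gain} has one more derivative
than $f$. In fact, $V$ has $C^3$ norm $O(r^2)$ on $[0,\pi]$, and
$G(t)=(\cos t)^{-1}\int_0^{\cos t}f(y)\,dy$ has $C^3$ norm $O(r^2)$ on
$[\pi/6,\pi/3]$. Regard this main term as a function of
$y=\cos t\in[1/2,\sqrt3/2]$, and let $\Pi$ be its Taylor polynomial of
degree two at $2/3$. Then
\begin{equation}\label{eq:Taylor}
 f(y)-\Pi(y)=O\bigl(\eta+r^2\abs{y-2/3}^3\bigr)
\end{equation}
on that interval. The same estimate holds for all other $y\in\R$,
because $f(y)$ and $\Pi(y)$ are both $O(r^2(1+y^2))$.

\smallskip
We finally extract one coefficient of $u$, by the usual device for
series of Weierstrass type. Fix a Schwartz function $\chi$ whose
Fourier transform $\int_\R e^{\ii\xi t}\chi(t)\,dt$ is supported in
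$(1/2,2)$ and equals $1$ at $\xi=1$. Integration against $\chi$
annihilates all polynomials and all frequencies outside $(1/2,2)$.
Therefore
\[
 \Bigl|\int_\R(f-\Pi)\Bigl(\frac23+\frac{2^{-j}t}\kappa\Bigr)
 \chi(t)\,dt\Bigr|=\frac12a_j4^{-j}.
\]
By~\eqref{eq:Taylor}, the left-hand side is $O(\eta+8^{-j}/r)$. This
proves the lemma.
\end{proof}

\begin{theorem}\label{thm:example}
Let $\{\phi_n\}$ be a sequence of positive numbers with
$\phi_n\to\infty$. Then there exist a compact Hadamard space $X$ which
is not an $\R$-tree and a constant $C$ such that the following hold.
\begin{enumerate}
 \item[(i)] $E_n(X)\leq Cn^{-3/4}\log^3(n+1)$ for all $n\in\N$;
 \item[(ii)] $\liminf_nn^{3/4}E_n(X)/\phi_n=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j_1=0$ and let $j_2,j_3,\dots$ be positive integers, to be chosen
at the end. Put
\[
 a_j=\frac14\sum_{i=1}^\infty\frac{2^{-i}}{(1+\abs{j-j_i})^2}
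 \quad\text{and}\quad
 \Lambda_i(r)=2+\abs{j_i+\log_2r}.
\]
Then $\sum_ja_j\leq1$. Let $X$ be a closed ball in $M$ with center $0$,
whose radius is a sufficiently small absolute constant. It is a compact
Hadamard space. It contains a simple closed curve and so is not an
$\R$-tree. Below, $c_i$ and $C_i$ denote positive constants which
depend only on $i$, and not on $j_2,j_3,\dots$; their values may change
from line to line.

Let $A\in\Mon(X)$, $p\in\Zer(A)$, and $x_{k+1}=J_1x_k$. With the
notation of Lemma~\ref{lem:loss}, we first show that
\begin{equation}\label{eq:loss}
 \delta\geq c_ir^2\Lambda_i(r)^{-6}\quad(i\in\N)
\end{equation}
whenever $e_n>0$. We may suppose that $\delta\leq r^2$. Write
$\Lambda=\Lambda_i(r)$, let $0<\vartheta<1/2$, and choose $j\in\N$ with
\[
 \frac12\vartheta r\Lambda^{-2}<2^{-j}\leq\vartheta r\Lambda^{-2}.
\]
Then $1+\abs{j-j_i}\leq4\Lambda\log_2(1/\vartheta)$. If $\vartheta$ is
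small enough in terms of $i$ alone, we obtain
\[
 a_j\geq\frac{2^{-i-6}}{\Lambda^2(\log_2(1/\vartheta))^2}
 \geq2C_0\vartheta\Lambda^{-2}\geq2C_0\frac{2^{-j}}r.
\]
Lemma~\ref{lem:loss} now implies that
\[
 \delta+r^3\geq\frac{8^{-j}}r\geq c_ir^2\Lambda_i(r)^{-6}.
\]
Since $\Lambda_1(r)=2+\log_2(1/r)$ and $X$ is small, the case $i=1$
shows that $\delta\geq r^3$. Hence~\eqref{eq:loss} holds for all $i$.

We next count the indices with a large residual. Let $r$ and $t$ be
integral powers of $2$ and let
\[
 I(r,t)=\{k\in\N:r/2<r_k\leq r,\ t/2<e_k\leq t\}.
\]
This is an interval of integers, and it is empty unless $t\leq r\leq1$.
By~\eqref{eq:Fejer}, it has at most $4r^2/t^2$ elements.
By~\eqref{eq:loss}, any $40r/t$ steps starting in $I(r,t)$ multiply
$r_ke_k$ by at most $1-c_ir^2\Lambda_i(r)^{-6}$. Within $I(r,t)$ this
product varies by a factor less than $4$. Hence $I(r,t)$ also has at
most $C_i\Lambda_i(r)^6/(rt)$ elements.

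Suppose that $e_n\geq\varepsilon>0$. Then each $k\leq n$ belongs to
some $I(r,t)$ with $t\geq\varepsilon$. Summing over $t$, we get
\[
 n\leq C_i\sum_r\min\Bigl\{\frac{r^2}{\varepsilon^2},\
 \frac{\Lambda_i(r)^6}{r\varepsilon}\Bigr\},
\]
where $r$ runs over the powers of $2$. Put
$\Lambda=\Lambda_i(\varepsilon^{1/3})$ and
$\bar r=\varepsilon^{1/3}\Lambda^2$. We use the first bound for
$r\leq\bar r$. For $r>\bar r$ we use the second bound and
$\Lambda_i(r)\leq3\Lambda+\log_2(r/\bar r)$. This shows that
\begin{equation}\label{eq:count}
 e_n\geq\varepsilon\quad\Longrightarrow\quad
 n\leq C_i\,\varepsilon^{-4/3}\Lambda_i(\varepsilon^{1/3})^4.
\end{equation}
We now fix these constants $C_i$ and take them to be integers.

If $e_n\geq1/n$, then~\eqref{eq:count} with $i=1$ and $\varepsilon=e_n$
gives $e_n\leq Cn^{-3/4}\log^3(n+1)$ with an absolute constant $C$.
Such a bound is trivial if $e_n<1/n$. This proves the part~(i).

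For $i\geq2$, put $n_i=17C_i16^{j_i}$. Since $\Lambda_i(2^{-j_i})=2$,
it follows from~\eqref{eq:count} with $\varepsilon=8^{-j_i}$ that
\[
 E_{n_i}(X)\leq8^{-j_i}=(17C_i)^{3/4}n_i^{-3/4}.
\]
As $C_i$ is independent of $j_2,j_3,\dots$, we can choose each $j_i$ so
large that $n_i\geq i$ and $\phi_{n_i}\geq i(17C_i)^{3/4}$. Then
$n_i^{3/4}E_{n_i}(X)/\phi_{n_i}\leq1/i$, and the part~(ii) follows.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:example}, we see that
the exponent $3/4$ is attained.

\begin{corollary}
There exists a compact Hadamard space $X$ such that
\[
 \lim_{n\to\infty}\frac{\log E_n(X)}{\log n}=-\frac34.
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:example} concerns the method~\eqref{eq:PPA} with a
constant step size. We have not shown that Theorem~\ref{thm:lower} is
optimal for every choice of $\{\alpha_k\}$ and $\{\lambda_k\}$. We also
leave open whether a single space $X$ which is not an $\R$-tree can
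satisfy $E_n(B)=O(n^{-3/4})$ for every ball $B$.
\end{remark}

\end{document}
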